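# A Tight Depth–Space Tradeoff for Merging Summaries of Correlated Aggregates

Claude

*Autonomous unpublished manuscript*

**Abstract**—A correlated aggregate query on tuples $(x,y)$, with $y\in\{1,\dots,Y\}$, asks for a statistic of the identifiers $x$ whose attribute $y$ is at most a threshold given at query time. Tirthapura and Woodruff turn composable sketches into small streaming summaries for such queries. Their summaries accept new tuples, but come with no way to merge them. We determine what merging costs for the second frequency moment $F_2$.

Suppose that summaries pass through $h$ levels of an aggregation tree whose nodes know their level but not their position. For $2\le h\le\log Y$, the optimal size for relative error $\epsilon$ is $\epsilon^{-2}Y^{1-1/h}$ bits, up to polylogarithmic factors. The lower bound applies once the data set and the universe have size $(Y/\epsilon)^{Ch}$, for an absolute constant $C$. In particular, on inputs of quasi-polynomial size, a fully mergeable summary is essentially no smaller than one sketch for each value of $y$.

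For $F_2$, a single level costs only polylogarithmic overhead. We show that this does not extend to the general method. For every $\eta>0$, some statistic satisfying its five conditions has a sketch of size about $Y^\eta$, yet needs $\Omega(Y^{1-\eta})$ bits at one level, even if the sites know their positions.

## I. Introduction

Let $\mathcal S$ be a multiset of at most $n$ tuples $(x,y)$, with identifier $x\in[m]$ and attribute $y\in[Y]$. For a statistic $f$ of multisets and a threshold $c$, the *correlated aggregate* is
$$f(\mathcal S,c)=f(\{x:(x,y)\in\mathcal S,\ y\le c\}).$$
The summary must be built before $c$ is known. Our main example is $F_2$, the sum of the squared frequencies of the identifiers.

Tirthapura and Woodruff [1] gave a general reduction from this problem to ordinary sketching. For $F_2$, at constant failure probability, it uses $O(\epsilon^{-4}\log^3Y\log^2n)$ bits. The reduction asks for more than it returns. The sketch that goes in must be composable: the sketches of two multisets must determine a sketch of their union. The summary that comes out is only guaranteed to absorb one tuple at a time.

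The difference matters when data is collected in many places. Routers might summarize their own traffic, regional collectors combine these summaries, and an analyst query the regional results. For ordinary $F_2$ this costs nothing, because the sketch of Alon, Matias and Szegedy [2] is linear. For correlated $F_2$ one can keep a linear sketch for every value of $y$, which takes $O(\epsilon^{-2}Y\log n)$ bits. We ask whether the method of [1] can be improved so that its much smaller summaries can also be merged.

### A. Contributions

We measure the amount of merging by the number $h$ of summaries on the path from a tuple to the query (Definition 1). The router example has $h=2$. As is usual for mergeable summaries [3], a node does not know where in the tree its output will be used. There are no deletions.

*a) A Tight Tradeoff for $F_2$:* For $1\le h\le\log Y$, we give summaries of $\epsilon^{-2}Y^{1-1/h}\,\mathrm{polylog}(nY/\epsilon)$ bits (Theorem 1). For $2\le h\le\log Y$ and $n,m\ge(Y/\epsilon)^{Ch}$, we prove that
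$$\Omega\!\left(\frac{\epsilon^{-2}\,Y^{1-1/h}}{h\log(Y/\epsilon)}\right)$$
bits are necessary (Theorem 2). Thus the dependence on $Y$ is polylogarithmic at one level, about $Y^{1/2}$ at two, about $Y^{2/3}$ at three, and so on. The lower bound allows arbitrary encodings, shared randomness and unlimited computation.

*b) Full Mergeability:* On inputs of quasi-polynomial size, one sketch per value of $y$ is optimal among mergeable summaries, up to polylogarithmic factors (Corollary 1). For constant $\epsilon$, the streaming summary of [1] has size $\mathrm{polylog}(Y)$ on the same inputs.

*c) The General Class:* For each $k\ge3$ we construct a statistic that satisfies all the conditions of [1] and has a sketch of size about $Y^{4/(k-1)}$. It needs $\Omega(Y^{1-1/(k-1)})$ bits already at $h=1$, even when each site knows its position (Theorem 3). So the general reduction cannot be made to support even one level of merging with polylogarithmic overhead.

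### B. Related Work

Agarwal *et al.* [3] formalized mergeability. Composable summaries with a threshold on timestamps are known for counts, distinct elements and sums [4], [5]. Papapetrou *et al.* [6] merge sliding window sketches for $F_2$, with additive error proportional to the square of the number of tuples. Sketches that tolerate a prescribed number of merges appear in [7], for other problems.

The closest lower bounds are those of Feldman *et al.* [8]. They separate streaming from unordered distributed computation on specially constructed problems, using simultaneous-message communication. Theorem 3 follows that route. Theorem 2 cannot, since Theorem 1 with $h=1$ is an efficient simultaneous protocol.

We borrow several tools. Barnes, Han and Özgür [9] bound the Fisher information that survives quantization of a sub-Gaussian score. Lemma 5 iterates a version of their argument along a tree, and our smooth prior is the standard one from that literature. The determinant argument in Section III-D is familiar from online row sampling [10]. Our algorithm uses unbiased sampling of local counts, as in [11]. Section IV uses sampling by levels [4], and interval gadgets in the spirit of [12], [13].

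**Roadmap:** Section II gives the model and the algorithm. Section III proves the matching lower bound, and Section IV treats the general class.

## II. Correlated $F_2$ Along an Aggregation Tree

Logarithms are to base 2, and $0<\epsilon\le1/2$.

*Definition 1:* A *depth-$h$ scheme of size $s$* consists of the following randomized maps.

- An encoder maps a multiset of tuples to $s$ bits.
- For each level $\ell=2,\dots,h$, a merge procedure maps a nonempty list of $s$-bit strings, of any length, to $s$ bits.
- A query procedure maps a list of $s$-bit strings and a threshold $c$ to a number.

The tuples of $\mathcal S$ are divided among the leaves of a forest, with leaves at level 1 and roots at level $h$. Each leaf runs the encoder. Each other node runs the merge procedure of its level on the outputs of its children. The query procedure receives the outputs of the roots. All calls share a public random string, and each also has fresh private coins.

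The scheme is *correct* if, for every $\mathcal S$, forest, division and $c$, its answer lies in $(1\pm\epsilon)f(\mathcal S,c)$ with probability at least $2/3$.

A summary is *mergeable* if its size and accuracy survive any sequence of pairwise merges. Such a summary gives a depth-$h$ scheme of the same size for every $h$.

### A. Algorithm Description

For $j\in[Y]$, let $I_j=(j-2^a,j]$, where $2^a$ is the largest power of two dividing $j$. These intervals have $L=1+\lfloor\log Y\rfloor$ possible lengths, and intervals of equal length are disjoint. Each prefix $[1,c]$ is a disjoint union of the $I_j$ over a set $\mathcal D(c)\subseteq[c]$ of at most $L$ indices. Put
$$q=Y^{-1/h},\qquad \kappa=h^2L^2q^{-(h-1)}.$$

One *run* uses public, four-wise independent signs $\sigma(x)$, and estimates $Z=\sum_{(x,y)\in\mathcal S,\,y\le c}\sigma(x)$. Vectors are stored as lists of their nonzero entries.

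**Algorithm 1: Compress$(u)$, for $u\in\mathbb Z^Y$**

1. For each $j$ with $u_j\ne0$, let $E_j=u_1^2+\dots+u_j^2$.
2. Round $\min\{1,\ q+\kappa u_j^2/E_j\}$ up to a power of two, and call it $p_j$.
3. Independently for each such $j$, set $\hat u_j=u_j/p_j$ with probability $p_j$. Set all other entries to zero, and return $\hat u$.

**Algorithm 2: One run**

1. *Encode:* let $u_j$ be the sum of $\sigma(x)$ over local tuples with $y\in I_j$. Output Compress$(u)$.
2. *Merge:* let $u$ be the sum of the received vectors. Output Compress$(u)$.
3. *Query:* add the received vectors, and return the sum $\hat Z$ of the entries in $\mathcal D(c)$.

A *trial* multiplies the answers of two runs that have the same signs and independent private coins. The scheme averages $\lceil120/\epsilon^2\rceil$ independent trials.

### B. Algorithm Correctness

For a node $v$, let $Z_{v,j}$ be the exact sum of $\sigma(x)$ over the tuples below $v$ with $y\in I_j$.

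*Lemma 1:* For fixed signs, $\hat Z$ has mean $Z$ and variance at most
$$V=\frac1{hL}\sum_v\sum_{j\le c}Z_{v,j}^2.$$

*Proof:* Given $u$, the entry $\hat u_j$ has mean $u_j$, second moment at most $u_j^2/q$, and variance at most $E_j/\kappa$. Let $u^v$ be the vector that node $v$ compresses. By induction, $\mathbb Eu^v_j=Z_{v,j}$.

Summing over the nodes $v$ of level $\ell$ and over $j\le c$, define $W_\ell=\sum\mathbb E(u^v_j)^2$ and $A_\ell=\sum Z_{v,j}^2$. Then $W_1=A_1$. The children of a node are independent, so $W_{\ell+1}\le A_{\ell+1}+W_\ell/q$. Hence every $W_\ell$ is at most $q^{-(h-1)}\sum_{\ell'}A_{\ell'}$.

The error $\hat Z-Z$ equals $\sum_v\sum_{j\in\mathcal D(c)}(\hat u^v_j-u^v_j)$. Ordered from the leaves upward, these terms are martingale differences. Their total variance is at most $(L/\kappa)\sum_\ell W_\ell\le V$. ∎

*Theorem 1:* For $1\le h\le\log Y$, correlated $F_2$ has a correct depth-$h$ scheme of size
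$$O\big(\epsilon^{-2}\,Y^{1-1/h}\,h^2\log^2Y\,\log^2(nY/\epsilon)\big).$$

*Proof:* Let $F=F_2(\mathcal S,c)$. Fix a level and an interval length. The sums $Z_{v,j}$ with $j\le c$ then involve disjoint parts of the selected tuples. Since $F_2$ is superadditive, their second moments add up to at most $F$. Thus $\mathbb EV\le F$.

A trial has mean $\mathbb EZ^2=F$. Every signed sum $X$ satisfies $\mathbb EX^4\le3(\mathbb EX^2)^2$. By Lemma 1 and Minkowski's inequality, a trial has second moment at most $\mathbb E(Z^2+V)^2\le12F^2$. By Chebyshev's inequality, the average fails with probability at most $1/10$.

All entries are integers of magnitude at most $nq^{-h}=nY$. Therefore $\sum_ju_j^2/E_j=O(\log(nY))$. As $qY\le\kappa$, a compression keeps $O(\kappa\log(nY))$ entries in expectation. Cap each output at a large constant times $\kappa\log(nY/\epsilon)$ entries. At most $hn$ nodes have data below them, so Chernoff and union bounds show that some cap is exceeded with probability at most $1/10$. Each entry takes $O(\log(nY))$ bits. ∎

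## III. Lower Bound for Correlated $F_2$

*Theorem 2:* There is an absolute constant $C$ with the following property. If $Y\ge C$, $2\le h\le\log Y$ and $n,m\ge(Y/\epsilon)^{Ch}$, then every correct depth-$h$ scheme for correlated $F_2$ has size
$$\Omega\!\left(\frac{\epsilon^{-2}\,Y^{1-1/h}}{h\log(Y/\epsilon)}\right).$$

The proof plants frequent identifiers so thinly in random noise that the summary of each tree responds to them almost linearly. Outside a subspace of small dimension, each level of merging weakens this response by a factor $Y^{-1/h}$. Inside the subspace, the response to one identifier is masked by the unknown frequencies of later ones.

### A. The Hard Distribution

Set
$$t=\max\{1,\lfloor(100\epsilon)^{-2}\rfloor\},\quad B=tY,\quad r=\Big\lfloor\frac B{200h\log B}\Big\rfloor,\quad s=\Big\lfloor\frac{rY^{-1/h}}{17}\Big\rfloor.$$
The median of constantly many copies of a scheme succeeds with probability $0.99$. So it suffices to rule out a scheme of size $s$ with that success probability. Suppose that one exists. Also set
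$$K=B^{14},\quad J=K^{h-1},\quad N=K^{2h},\quad D=\frac{4\cdot10^4}t,\quad M=DB^2N,\quad\mu=\frac M{2B}.$$
Asymptotic notation refers to $B\to\infty$, uniformly in the other parameters. We have $MN=t\mu^2/10^4=B^{O(h)}$ and $s\le B$. Since $s=\Omega(\sqrt B/\log^2B)$, we may assume that $2^s\ge N$.

We use only $MN$ identifiers, so take $m=MN$. Divide them into $B$ equal *cells*. An identifier in cell $j$ always carries the attribute $\lceil j/t\rceil$. The forest consists of $M/J$ complete $K$-ary trees with $J$ leaves each.

Choose a uniform identifier $\theta_j$ from each cell $j$, independently. Given $z\in[0,1]^B$, generate data as follows.

1. Each leaf receives $N$ independent uniform identifiers, called *noise*.
2. Each tree is *active* independently with probability $1/2$.
3. Each leaf of an active tree independently picks a uniform $j\in[B]$. With probability $z_j$, it overwrites a uniformly chosen one of its identifiers by $\theta_j$.

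To choose $z$, draw a uniform cell $i$ and a uniform bit $b$. Put $z_j=0$ for $j<i$ and $z_i=b$. For $j>i$, draw the $z_j$ independently from the density $2\sin^2(\pi u)$ on $[0,1]$.

*Lemma 2:* Given $\theta$, $i$, the public coins and the root summaries, one can recover $b$ with probability at least $0.96$.

*Proof:* The noise has expected $F_2$ at most $2MN$. With probability at least $0.99$, its $F_2$ is therefore at most $t\mu^2/50$. It contains one copy of $\theta_i$ in expectation, so it contains at most $\mu/10$ copies with probability $1-o(1)$.

The number of planted copies of $\theta_j$ has mean $z_j\mu$ and variance at most $J\mu$. Since $BJ/\mu=o(1)$, with probability $1-o(1)$ all these numbers are within $\mu/2$ of their means. Assume that all the events above occur. Let $c=\lceil i/t\rceil$ and $F=F_2(\mathcal S,c)$.

If $t=1$, then $F\le\mu^2/50$ when $b=0$, and $F\ge\mu^2/4$ when $b=1$. One query decides $b$.

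If $t>1$, at most $t$ planted identifiers pass the threshold. So $F\le2t\mu^2/50+2t(3\mu/2)^2\le5t\mu^2$. Simulate one more tree, a path whose leaf holds $G=\lceil\sqrt t\,\rceil\mu$ copies of $\theta_i$. Adding it changes the aggregate to
$$F'=F+2G\nu+G^2\le2F+2G^2\le18t\mu^2,$$
where $\nu$ is the original frequency of $\theta_i$. Queries with and without this tree determine $\nu$ to within
$$\epsilon(F+F')/(2G)\le12\epsilon\sqrt t\,\mu\le0.12\mu.$$
This separates $\nu\le\mu/10$ from $\nu\ge\mu/2$. The total failure probability is at most $0.03+o(1)$. ∎

### B. The Response of a Leaf

Fix the public coins for the rest of this section. Unless stated otherwise, summaries are distributed as in a tree that holds only noise. Let $P$ be the law of a leaf summary, and $Q$ the law of a root summary. Norms of functions of these summaries are taken in $L^p(P)$ and $L^p(Q)$. We write $\mathbb E_x$ for the average over $x\in[m]$.

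Let a tree have leaf summaries $S_1,\dots,S_J$ and root summary $S$. For a function $g$ of a leaf summary, define
$$Tg(a)=\mathbb E\Big[\frac1J\sum_{l=1}^Jg(S_l)\ \Big|\ S=a\Big].$$
The map $T$ does not increase $L^1$ norms. Call a value of a summary *rare* if its probability is below $2^{-3s}$, and *common* otherwise. The rare values have total probability at most $2^{-2s}\le N^{-2}$.

*Fact 1:* If an event $A$ has probability $p>0$, then for every $\tau>0$,
$$\mathbb E[X\mid A]\le\big(\ln\mathbb Ee^{\tau X}+\ln(1/p)\big)/\tau.$$
In particular, if $\mathbb Ee^{\tau X}\le e^{\tau^2\sigma^2/2}$ for all $\tau$, then $\mathbb E[X\mid A]\le\sigma\sqrt{2\ln(1/p)}$.

This follows from Jensen's inequality applied to $\mathbb E[e^{\tau X}\mid A]$.

Suppose that a random position of a leaf is overwritten by $x$. Write $1+\psi_x$ for the density of its summary with respect to $P$.

*Lemma 3:* There is a decomposition $\psi_x=\phi_x+\chi_x$ into functions of mean zero such that:

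1. $\mathbb E_x\phi_x(a)^2\le28s/N$ for every value $a$;
2. $\mathbb E_x\|\chi_x\|_1=O(B/N)$;
3. $\mathbb E_x\|T\chi_x\|_1=O(B^{-5.5}/N)$.

*Proof:* Condition on the leaf summary being $a$. The $N$ identifiers then have relative entropy at most $\ln(1/P(a))$ with respect to the uniform product law. By Bayes' rule, the identifier at a random position has density $x\mapsto1+\psi_x(a)$. Superadditivity and convexity of relative entropy give
$$\mathbb E_x\big[(1+\psi_x(a))\ln(1+\psi_x(a))-\psi_x(a)\big]\le\frac{\ln(1/P(a))}N.$$
For $u\ge-1$ we have $(1+u)\ln(1+u)-u\ge\frac13\min\{u^2,|u|\}$. So every common $a$ satisfies
$$\mathbb E_x\min\{\psi_x(a)^2,|\psi_x(a)|\}\le7s/N.\tag{1}$$

Split $\psi_x$ into its restrictions to three sets: common $a$ with $|\psi_x(a)|\le1$, common $a$ with $\psi_x(a)>1$, and rare $a$. Subtract from each part its $P$-mean, and call the results $\phi_x,\chi'_x,\chi''_x$. They still sum to $\psi_x$. Put $\chi_x=\chi'_x+\chi''_x$.

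By (1) and the triangle inequality, item 1 holds, and $\mathbb E_x|\chi'_x(a)|\le14s/N$ for every $a$. Since $\mathbb E_x|\psi_x(a)|\le2$, we also have $\mathbb E_x\|\chi''_x\|_1\le4/N^2$. This proves item 2.

For item 3, fix a root value $a$, and let $\varsigma_x$ be the sign of $T\chi'_x(a)$. Then $\mathbb E_x|T\chi'_x(a)|$ is the conditional mean, given $S=a$, of
$$\frac1J\sum_l\mathbb E_x[\varsigma_x\chi'_x(S_l)].$$
The $J$ summands are independent, have mean zero, and are bounded by $14s/N$. Hoeffding's lemma and Fact 1 bound the conditional mean by $(14s/N)\sqrt{2\ln(1/Q(a))/J}$. The entropy of $S$ is at most $s$, so averaging over $a$ gives at most $(14s/N)\sqrt{2s/J}$. Now use $J\ge B^{14}$, and add $4/N^2$ for $\chi''$. ∎

### C. The Response of a Tree

Put $\alpha=B^2/\sqrt N$, $\beta=B^2/N$ and $\beta'=B^{-5}/N$. Call $\theta$ *good* if the averages over $j\in[B]$ of $\|\phi_{\theta_j}\|_2$, $\|\chi_{\theta_j}\|_1$ and $\|T\chi_{\theta_j}\|_1$ are at most $\alpha$, $\beta$ and $\beta'$ respectively. By Lemma 3 and Markov's inequality, $\theta$ is good with probability $1-o(1)$. Define
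$$v_x=\sqrt{DNJ}\;T\phi_x\in L^2(Q).$$

We use the squared Hellinger distance $H^2(p,p')=\int(\sqrt p-\sqrt{p'})^2$. It is subadditive over products, and $H$ bounds the total variation distance.

*Lemma 4:* Let $\theta$ be good, and let $z,z'\in[0,1]^B$. The joint laws of all root summaries under $z$ and under $z'$ have total variation distance at most
$$\Big\|\sum_j(z_j-z'_j)v_{\theta_j}\Big\|_2+O(B^{-3/2}).$$

*Proof:* Write $\psi_z=B^{-1}\sum_jz_j\psi_{\theta_j}$, and define $\phi_z$ and $\chi_z$ in the same way. The root of an active tree has density
$$\Lambda_z=\mathbb E\Big[\prod_l(1+\psi_z(S_l))\ \Big|\ S\Big]$$
with respect to $Q$. Note that $\|\phi_z\|_2\le\alpha$, $\|\psi_z\|_1\le2\alpha$ and $J\alpha=B^{-12}$.

By orthogonality, $\prod_l(1+\phi_z(S_l))$ differs from $1+\sum_l\phi_z(S_l)$ by a function of squared $L^2$ norm at most $(1+\alpha^2)^J-1-J\alpha^2\le J^2\alpha^4$. The difference between the products for $\psi_z$ and for $\phi_z$ is
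$$\sum_l\chi_z(S_l)\prod_{l'<l}(1+\psi_z(S_{l'}))\prod_{l'>l}(1+\phi_z(S_{l'})).$$
By independence, this is within $J\beta((1+2\alpha)^J-1)\le4J^2\alpha\beta$ of $\sum_l\chi_z(S_l)$ in $L^1$. Conditioning on $S$ gives
$$\Lambda_z=1+JT\phi_z+R_z+R'_z,\qquad\|R_z\|_2\le J\alpha^2,\qquad\|R'_z\|_1\le J\beta'+4J^2\alpha\beta.$$

A tree is active with probability $1/2$, so its root has density $p_z=(1+\Lambda_z)/2\ge1/2$. Whenever $\Lambda_z-\Lambda_{z'}=A+A'$, we have the pointwise bound
$$(\sqrt{p_z}-\sqrt{p_{z'}})^2\le\min\{(p_z-p_{z'})^2/2,\ |p_z-p_{z'}|\}\le A^2/2+|A'|.$$
To see the last step, consider the cases $|A'|\le|A|$ and $|A'|>|A|$. Take $A'=R'_z-R'_{z'}$, and sum over the $M/J$ independent trees:
$$H^2\le MJ\|T\phi_z-T\phi_{z'}\|_2^2+O(MJ\alpha^4+M\beta'+MJ\alpha\beta).$$
The first term equals $\|\sum_j(z_j-z'_j)v_{\theta_j}\|_2^2$. The second is $O(B^{-3})$, because $M=O(B^2N)$ and $\sqrt N=JB^{14}$. ∎

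The next lemma shows that the vectors $v_x$ lie close to a subspace of dimension $(h-1)r$. It uses the fact that all nodes of a level run the same procedure.

*Lemma 5:* The operator $\Gamma=\mathbb E_x[v_x\otimes v_x]$ has trace at most $28Ds$. Its eigenvalues after the largest $(h-1)r$ sum to $O(1/\log B)$.

*Proof:* Work in $\mathbb R^m$ with the inner product $\langle w,w'\rangle=\mathbb E_xw_xw'_x$. Associate with a leaf the random vector $X=(\sqrt N\phi_x(S_l))_x$. For any other node, let $U$ be $K^{-1/2}$ times the sum of its children's vectors. Let its vector $X$ be the conditional mean of $U$ given its own summary.

Given a child's summary, the leaves below that child are independent of the sibling subtrees and of the parent's coins. Hence the root vector is $(\sqrt{NJ}\,T\phi_x(S))_x$. Let $\Sigma_\ell$ be the covariance of the vector at level $\ell$. The operators $\Gamma$ and $D\Sigma_h$ are the two Gram operators of the kernel $v_x(a)$, so they have the same nonzero eigenvalues.

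A leaf vector has mean zero and satisfies $\|X\|^2\le28s$. By Hoeffding's lemma,
$$\mathbb Ee^{\langle w,X\rangle}\le e^{14s\|w\|^2}\quad\text{for all }w.\tag{2}$$
Normalized independent sums and conditional means preserve (2), as well as the bound $\mathbb E\|X\|^2\le28s$. Both therefore hold for every $U$ and $X$. This gives the trace bound.

*One merge.* Let $\Pi$ be an orthogonal projection with $\|\Pi\Sigma_\ell\Pi\|\le\lambda$, where $\lambda\ge B^{-2}$. We claim that
$$\operatorname{tr}(\Pi\Sigma_{\ell+1}\Pi)\le17s\lambda.\tag{3}$$

Let $w$ be a unit vector in the range of $\Pi$, and let $\xi$ be its inner product with a level-$\ell$ vector. Write $\sigma=\sqrt{28s}$. For $0\le\eta\le1/\sigma$, Taylor's theorem and (2) give
$$\mathbb Ee^{\eta\xi}\le1+\eta^2\lambda/2+(\eta\sigma)^3\,\mathbb Ee^{2|\xi|/\sigma}\le1+\eta^2\lambda/2+15(\eta\sigma)^3.$$
Take $\tau=\sqrt{s/\lambda}$ and $\eta=\tau/\sqrt K$. Since $\tau\sigma=O(B^2)$ and $\sqrt K=B^7$, the parent's vector $U$ satisfies
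$$\ln\mathbb Ee^{\tau\langle w,U\rangle}\le s/2+15(\tau\sigma)^3/\sqrt K\le s.$$

For a common value $a$ of the parent's summary, apply Fact 1 with $w$ in the direction of $\Pi X(a)$. This gives $\|\Pi X(a)\|^2\le(4s/\tau)^2=16s\lambda$. For a rare value of probability $p$, Fact 1 and (2) give $\|X(a)\|^2\le56s\ln(1/p)$. The rare values thus contribute at most $168s^22^{-2s}\le s\lambda$ to the trace. This proves (3).

*Iteration.* Let $\Delta_\ell$ be the sum of the eigenvalues of $\Sigma_\ell$ after the largest $(\ell-1)r$. Then $\Delta_1\le28s$. Let $\Pi$ project away from the top $\ell r$ eigenvectors of $\Sigma_\ell$. Every remaining eigenvalue is at most $\Delta_\ell/r$. By Ky Fan's principle and (3),
$$\Delta_{\ell+1}\le\operatorname{tr}(\Pi\Sigma_{\ell+1}\Pi)\le17s\max\{\Delta_\ell/r,\,B^{-2}\}\le\max\{Y^{-1/h}\Delta_\ell,\,1/B\}.$$
Therefore $\Delta_h\le\max\{2r/Y,\,1/B\}\le t/\log B$, and $D\Delta_h=O(1/\log B)$. ∎

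### D. Hiding the Bit

*Proof of Theorem 2:* Fix a good $\theta$ and a cell $i$. Define
$$e_i=\min_{w}\Big(\|w\|^2+\Big\|v_{\theta_i}+\sum_{j>i}w_jv_{\theta_j}\Big\|_2^2\Big),$$
where $\|w\|$ is the ordinary Euclidean norm of $(w_j)_{j>i}$. Let $w$ attain the minimum.

The square root of the density $2\sin^2(\pi u)$, extended by zero, is Lipschitz and has a derivative of $L^2$ norm $\pi$. A shift by $w_j$ therefore moves this density by at most $\pi|w_j|$ in Hellinger distance. So we can couple the vector $z$ for $b=0$ with the vector $z'$ for $b=1$ so that, except with probability $\pi\|w\|$, we have $z'_j-z_j=w_j$ for all $j>i$.

By Lemma 4 and the Cauchy–Schwarz inequality, the laws of the root summaries for $b=0$ and $b=1$ have total variation distance at most
$$\min\{1,\,4\sqrt{e_i}\}+o(1)\le4\sqrt{\log(1+e_i)}+o(1).\tag{4}$$

Let $A_i=I+\sum_{j>i}v_{\theta_j}\otimes v_{\theta_j}$. Solving the least squares problem gives $e_i=\langle v_{\theta_i},A_i^{-1}v_{\theta_i}\rangle$. Hence $1+e_i=\det A_{i-1}/\det A_i$, and
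$$\sum_{i=1}^B\log(1+e_i)=\log\det A_0.$$
This identity holds for every $\theta$. Since $\mathbb E_\theta A_0=I+B\Gamma$, concavity of $\log\det$ and Lemma 5 give
$$\mathbb E_\theta\log\det A_0\le hr\log(1+28DBs)+O(B/\log B)\le\frac{3B}{200}+o(B)\le\frac B{64}.$$

By Jensen's inequality, the average of (4) over $\theta$ and $i$ is at most $1/2+o(1)$. Choices of $\theta$ that are not good add $o(1)$. These bounds hold for every value of the public coins. So $b$ cannot be recovered with probability above $3/4+o(1)$, which contradicts Lemma 2. ∎

*Corollary 1:* If $Y\ge C$ and $n,m\ge(Y/\epsilon)^{C\log Y}$, every mergeable summary for correlated $F_2$ has size
$$\Omega\!\left(\frac{\epsilon^{-2}\,Y}{\log Y\,\log(Y/\epsilon)}\right).$$

*Proof:* Apply Theorem 2 with $h=\lfloor\log Y\rfloor$. ∎

*Remark 1:* The tradeoff is tight in $Y$ and $\epsilon$ for large inputs. We have not optimized the input size that it needs. It does not settle $F_k$ for $k\ne2$, or $F_2$ at depth $h\ge2$ when nodes know their positions.

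## IV. One Level of Merging for the General Class

The method of [1] applies to a statistic $f$ under five conditions, in which unions are multiset unions.

- **I.** $f(R)$ is polynomially bounded in $|R|$.
- **II.** $f(R\cup R')\ge f(R)+f(R')$.
- **III.** A union of $j$ multisets, each of value at most $a$, has value at most $c_1(j)a$.
- **IV.** If $R'\subseteq R$ and $f(R')\le c_2(\epsilon)f(R)$, then $f(R-R')\ge(1-\epsilon)f(R)$.
- **V.** $f$ has a composable sketch for every relative error $\upsilon$ and failure probability $\gamma$.

It produces a streaming summary made of $O(c_1(\log Y)\log n/c_2(\epsilon/2))$ such sketches.

*Theorem 3:* Fix an integer $k\ge3$. For all sufficiently large $Y$ and all $n\ge Y^2$, there is a statistic $f$ with the following properties. Hidden constants depend on $k$.

1. It satisfies I–V with $c_1(j)=j^k$ and $c_2(\epsilon)=(\epsilon/k)^k$. Its sketch has $\upsilon^{-2}Y^{4/(k-1)}\,\mathrm{polylog}(nY/\gamma)$ bits, and uses independent coins for each occurrence of an identifier.
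2. Every correct depth-1 scheme for $f$ with $\epsilon=1/2$ has size $\Omega(Y^{1-1/(k-1)})$, even if each leaf has its own encoder.

### A. The Statistic

Let $d=\lceil(4kY)^{1/(k-1)}\rceil$ and $W=Y^3$. A *point* is a string in $[2W]^d$. For a string $p$ of length less than $d$ and a value $a\in[2W]$, let $I(p,a)$ be the set of points that begin with $p$ and whose next symbol is at least $a$. These sets are the identifiers. Any two are nested or disjoint, and each is described by $O(d\log Y)$ bits.

For a set $P$ of points, let $\mathrm{miss}_P(R)$ count the members of $R$ that contain no point of $P$. Define
$$\rho_j(R)=\min_{|P|\le j}\mathrm{miss}_P(R),\qquad f(R)=(k-1)\int_0^du^{k-2}\rho_{\lfloor u\rfloor}(R)\,du.$$

*Lemma 6:* The statistic $f$ satisfies item 1 of Theorem 3.

*Proof:* We have $\rho_j(R)\le|R|$, and $\rho_j(R)=0$ for $j\ge|R|$. So $f(R)\le|R|^k$, which is I. Each $\rho_j$ is a minimum of additive functions, which gives II.

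Next, $\rho_j$ is nonincreasing in $j$, and $\rho_{j+j'}(R\cup R')\le\rho_j(R)+\rho_{j'}(R')$. Split $u$ as $\eta u+(1-\eta)u$ in the integral. For $0<\eta<1$, this gives
$$f(R\cup R')\le\eta^{1-k}f(R)+(1-\eta)^{1-k}f(R').$$
Optimizing over $\eta$ shows that $f^{1/k}$ is subadditive. Conditions III and IV follow.

For V, assume $\upsilon\le1/2$, and give each occurrence an independent uniform label in $[0,1]$. For $0\le\ell\le\lceil\log n\rceil$, let $R_\ell$ consist of the occurrences with label at most $2^{-\ell}$. Let $g$ be a large integer multiple of $\lceil\upsilon^{-2}(d^2\log Y+\log(n/\gamma))\rceil$. For each $\ell$, the sketch is the function
$$P\mapsto\min\{g,\mathrm{miss}_P(R_\ell)\},\qquad|P|<d.$$
Two sketches compose exactly, by addition followed by truncation at $g$.

To estimate $\mathrm{miss}_P(R)$, take the first level $\ell$ whose value is below $g$, and multiply that value by $2^\ell$. This is exact if $\mathrm{miss}_P(R)<g$. There are $2^{O(d^2\log Y)}$ sets $P$. By Chernoff and union bounds, with probability $1-\gamma$, every sampled count with mean at least $g/4$ is accurate to a factor $1\pm\upsilon$. A count with mean in $[g/4,g/2)$ is then below $g$, so the level used is an accurate one. This gives a $(1\pm\upsilon)$-estimate of every $\rho_j$ with $j<d$, and hence of $f$.

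It remains to store the function compactly. Starting from $R_\ell$, perform $g$ rounds. In each round, remove one copy each of $d$ distinct inclusion-minimal members, or of all of them if there are fewer.

Distinct minimal members are disjoint, and every member contains a minimal one. So if a set of fewer than $d$ points misses some remaining member, it misses a member removed in that round. Consequently, each $P$ either misses at least $g$ removed members, or misses only removed members. The at most $gd$ removed members thus determine the function. Over all levels they take $O(gd^2\log Y\log n)$ bits. ∎

### B. Lower Bound

*Proof of Theorem 3:* Only item 2 remains. Choose $c\in[Y]$, a bit $b$, and shifts $a_1,\dots,a_d\in[W]$ independently and uniformly. Put $j_i=a_i+c$. Let $z_{i,y}$ be independent uniform bits, except that $z_{i,c}=b$ for every $i$. Leaf $i\in[d]$ holds the $Y$ tuples
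$$\big(I((j_1,\dots,j_{i-1}),\ a_i+y+z_{i,y}),\ y\big),\qquad y\in[Y].$$

If $b=0$, the point $(j_1,\dots,j_d)$ lies in every identifier with $y\le c$. Hence $f(\mathcal S,c)\le dY\le d^k/(4k)$. If $b=1$, the $d$ identifiers with $y=c$ are pairwise disjoint. Hence $\rho_{\lfloor u\rfloor}\ge d-u$, and $f(\mathcal S,c)\ge d^k/k$. So a correct answer determines $b$.

The input of leaf $i$ is determined by its bits and by $V_i=(j_1,\dots,j_{i-1},a_i)$. Its bits are uniform and independent of $c$ and the shifts. Fix $V_i$ and the public coins, and let $\iota(y)\le1$ be the mutual information between $z_{i,y}$ and the leaf's $s$-bit summary. Independence of the bits gives $\sum_y\iota(y)\le s$.

The pair $(V_i,c)$ is within total variation distance $dY/W$ of an independent pair in which $c$ is uniform. Therefore $\mathbb E\,\iota(c)\le s/Y+dY/W$.

Now condition on $c$, the shifts and the public coins. The summaries are independent given $b$, so on average they carry at most
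$$ds/Y+d^2Y/W=ds/Y+o(1)$$
bits of information about $b$. By Fano's inequality, success with probability $2/3$ requires $\Omega(1)$ bits. Thus $s=\Omega(Y/d)=\Omega(Y^{1-1/(k-1)})$. ∎
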